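# Convergence of the Stochastic JKO Step: a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the convergence of the projected stochastic gradient method proposed by Giton for one step of the Jordan-Kinderlehrer-Otto (JKO) scheme. After an exponential change of variables, a single convexity inequality yields the uniqueness of the optimal Kantorovich potential, explicit bounds on it, and the quadratic growth of the objective. Squaring the usual one-step estimate then shows that the iterates themselves converge, almost surely and in $L^4$, with the original steps of order $1/\sqrt{k}$. The argument uses neither the geometry of Laguerre cells, nor the differentiability of the objective, nor transport duality. A misplaced constant in the original recursion is also identified, and its effect on the limit is determined.

## Contents

Introduction
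1 Solving a JKO step by stochastic gradient descent
2 Controlling the optimal potential through a change of variables
3 Proving convergence through a fourth moment
4 The case of the printed recursion
5 Conclusion

## Introduction

A normalising flow is a generative model which carries a data distribution onto a Gaussian by composing simple maps. One way to produce such maps is to discretise the Fokker-Planck equation with the JKO scheme. Starting from a cloud $x_1,\dots,x_n\in\mathbb{R}^d$ and a time step $\tau>0$, Giton [8] reduces one step of this scheme to minimising, over $\phi\in\mathbb{R}^n$,

$$\mathcal{L}(\phi)=\mathbb{E}_{y\sim\mathcal N(0,I_d)}[L(y,\phi)],\qquad L(y,\phi)=(2\pi)^{d/2}e^{-\phi^c(y)/\tau}-\frac1{\tau n}\sum_{i=1}^n\phi_i, \tag{0.1}$$

where $\phi^c(y)=\min_i\left(\frac12\|x_i-y\|^2-\phi_i\right)$. His main result [8, theorem 3.3] states that projected stochastic gradient descent, with steps of order $1/\sqrt k$, converges to a minimiser. The proof bounds the minimiser by placing a Laguerre cell in a distant half-space and expanding a $d$-dimensional error function. It then invokes a general theorem, whose conclusion concerns the expected value of $\mathcal L$ at an average of the iterates.

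Stochastic methods for semi-discrete transport go back to [7] and are analysed in [6]. The closest work to ours is that of Gallouët, Giton and Kobeissi [4], who study (0.1), up to normalisation, as part of an analysis of the whole scheme. For distinct points $x_i$, they differentiate the objective (lemma 2.4) and deduce that the optimal cells have equal masses. They obtain uniqueness by identifying the solution of the primal JKO problem (proposition 2.5). They then locate the minimiser (lemma 2.6), prove quadratic growth, and derive a rate of convergence (proposition 3.4). These properties are therefore known, and our contribution is a shorter route to the theorem: one inequality, proved in a few lines, gives uniqueness, localisation and growth together.

Two ideas are borrowed. The first is to work in the variables $e^{\phi_i/\tau}$, in which (0.1) becomes the dual Eisenberg-Gale program of a Fisher market. For this program, Gao and Kroer [5] exploit the strong convexity of the logarithmic term. They also obtain the counterpart of the bounds (1.1) below from properties of market equilibria [5, lemma 4].

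The second is to use a higher moment when the steps are not square summable. This goes back to Métivier and Priouret (see [2, section 4]), and recursions on powers of the distance appear in [1, 10]. We combine it with the standard one-step estimate [9], an induction in the manner of Chung [3], and the supermartingale device of Robbins and Siegmund [11]. No result of these papers is assumed below.

## 1 Solving a JKO step by stochastic gradient descent

The points $x_i$ are arbitrary and may coincide. We write $(e_i)$ for the canonical basis of $\mathbb{R}^n$ and $\mathbf 1=(1,\dots,1)$. Let

$$\beta=(2\pi)^{d/2},\qquad f_i(y)=\beta e^{-\frac{\|x_i-y\|^2}{2\tau}},\qquad w_i=\mathbb{E}[f_i(y)]=\left(\frac{2\pi\tau}{1+\tau}\right)^{d/2}e^{-\frac{\|x_i\|^2}{2(1+\tau)}}.$$

The first statement tells us where to project. It is an explicit form of [8, theorems 3.2 and 3.6].

**Theorem 1.1.** *The function $\mathcal L$ has a unique minimiser $\phi^\star$ on $\mathbb{R}^n$, and*

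$$\forall i,\quad -\tau\ln(nw_i)\le\phi_i^\star\le-\tau\ln(w_i). \tag{1.1}$$

To define the algorithm, observe that

$$L(y,\phi)=\max_i\Big(e^{\phi_i/\tau}f_i(y)-\frac1{\tau n}\sum_j\phi_j\Big) \tag{1.2}$$

is a maximum of $n$ smooth convex functions of $\phi$. It is attained at any index $i$ minimising $\frac12\|x_i-y\|^2-\phi_i$. Choose such an index, breaking ties by any measurable rule, and let

$$g(y,\phi)=\frac1\tau\Big(e^{\phi_i/\tau}f_i(y)\,e_i-\frac1n\mathbf 1\Big)$$

be the gradient of the corresponding function.

We call *box* a product of $n$ non-empty closed intervals. Let $K$ be a bounded box, for instance a cube $[a,b]^n$ containing $\phi^\star$ as in [8]. If $b$ bounds all coordinates on $K$ from above, then

$$\forall y\in\mathbb{R}^d,\ \forall\phi\in K,\quad \|g(y,\phi)\|\le G:=\frac{\beta e^{b/\tau}+1}{\tau}.$$

Let $y_1,y_2,\dots$ be independent samples of $\mathcal N(0,I_d)$, let $\phi^1\in K$ be independent of them, and let $\eta>0$. For $k\ge1$, set

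$$h_k=\frac{\eta}{\sqrt k},\qquad \phi^{k+1}=\operatorname{proj}_K\big(\phi^k-h_k\,g(y_k,\phi^k)\big). \tag{1.3}$$

For $\eta=\frac12$, this is the recursion (3.9) of [8], except that the factor $\beta$ multiplies only the exponential, as it does in (0.1). Section 4 shows that this correction is necessary, and treats the recursion as printed.

**Theorem 1.2.** *The function $\mathcal L$ has a unique minimiser $\phi^K$ on $K$, and the sequence (1.3) has the following properties.*

1. *It converges almost surely to $\phi^K$.*
2. *It satisfies $\mathbb{E}\|\phi^k-\phi^K\|^4=O(1/k)$.*
3. *The averages $\bar\phi^k=\sum_{l=1}^kh_l\phi^l\big/\sum_{l=1}^kh_l$ satisfy*
$$\mathbb{E}\big[\mathcal L(\bar\phi^k)-\mathcal L(\phi^K)\big]\le\frac{\mathbb{E}\|\phi^1-\phi^K\|^2+G^2\sum_{l=1}^kh_l^2}{2\sum_{l=1}^kh_l}.$$

*In particular, the iterates converge to $\phi^\star$ whenever $\phi^\star\in K$.*

Points 1 and 2 give the convergence stated in [8, theorem 3.3], and point 3 is the guarantee invoked in its proof. If one starts outside $K$, then $\phi^2\in K$ and the same arguments apply from $k=2$ onwards.

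The only substantial result we quote is Doob's convergence theorem [12, chapter 11].

**Theorem 1.3** (Doob). *A non-negative supermartingale converges almost surely to a finite limit.*

## 2 Controlling the optimal potential through a change of variables

To a potential $\phi$ we associate the vector $z\in(0,\infty)^n$ given by $z_i=e^{\phi_i/\tau}$, and likewise $z^K$ to $\phi^K$ and $z^\star$ to $\phi^\star$. By (1.2),

$$\mathcal L(\phi)=P(z)-\frac1n\sum_i\ln z_i,\qquad\text{where}\quad P(z)=\mathbb{E}\big[\max_i z_if_i(y)\big].$$

As an expected maximum of linear forms, $P$ is convex and positively homogeneous. Its definition also gives

$$P(z)\ge\max_i w_iz_i,\qquad |P(z)-P(z')|\le\sum_iw_i|z_i-z_i'|. \tag{2.1}$$

The next lemma is the core of the proof.

**Lemma 2.1.** *On any box $K$, bounded or not, $\mathcal L$ has a unique minimiser $\phi^K$. For all $\phi\in K$,*

$$P(z)-P(z^K)\ge\frac1n\sum_i\Big(\frac{z_i}{z_i^K}-1\Big). \tag{2.2}$$

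*Equivalently, with $u=(\phi-\phi^K)/\tau$,*

$$\mathcal L(\phi)-\mathcal L(\phi^K)\ge\frac1n\sum_i\left(e^{u_i}-1-u_i\right). \tag{2.3}$$

*Proof.* By (2.1), $\mathcal L$ is continuous and $\mathcal L(\phi)\ge\frac1n\sum_i\left(w_ie^{\phi_i/\tau}-\phi_i/\tau\right)$. Each summand is bounded below and tends to $+\infty$ as $|\phi_i|\to\infty$. Hence $\mathcal L$ has a minimiser $\phi^K$ on $K$.

Let $\phi\in K$, $t\in(0,1]$ and $z^t=(1-t)z^K+tz$. Each $\tau\ln z_i^t$ lies between $\phi_i^K$ and $\phi_i$, so $z^t$ corresponds to a point of $K$. The convexity of $P$, followed by the minimality of $\phi^K$, gives

$$t\big(P(z)-P(z^K)\big)\ge P(z^t)-P(z^K)\ge\frac1n\sum_i\ln\Big(1+t\Big(\frac{z_i}{z_i^K}-1\Big)\Big).$$

Dividing by $t$ and letting $t\to0$ proves (2.2). Subtracting $\frac1n\sum_iu_i$ from both sides gives (2.3). The right-hand side of (2.3) is positive unless $u=0$, so the minimiser is unique. □

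*Proof of theorem 1.1.* Apply the lemma with $K=\mathbb{R}^n$. Taking $z=z^\star/2$ in (2.2) gives $P(z^\star)\le1$, hence $w_iz_i^\star\le1$ by (2.1). Taking $z=z^\star+e_i$ gives

$$w_i\ge P(z^\star+e_i)-P(z^\star)\ge\frac1{nz_i^\star}.$$

Thus $\frac1n\le w_iz_i^\star\le1$, which is (1.1). □

## 3 Proving convergence through a fourth moment

The box $K$ is now bounded, with sides of length at most $D$. By Taylor's formula, $e^v-1-v\ge\frac12e^{-D/\tau}v^2$ for $|v|\le D/\tau$. So (2.3) gives

$$\forall\phi\in K,\quad\mathcal L(\phi)-\mathcal L(\phi^K)\ge\lambda\|\phi-\phi^K\|^2,\qquad\lambda:=\frac{e^{-D/\tau}}{2n\tau^2}. \tag{3.1}$$

Let $r_k=\|\phi^k-\phi^K\|^2$, and let $\mathbb{E}_k$ denote the expectation given $\phi^1,y_1,\dots,y_{k-1}$. The usual recursion on $r_k$ has an error of order $h_k^2$, which is not summable. Squaring it reduces the error to order $h_k^3$, which is.

**Proposition 3.1.** *With $C=G^4(\eta+3/\lambda)$, we have for all $k\geq 1$*

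$$\mathbb{E}_k[r_{k+1}^2]\le(1-\lambda h_k)\,r_k^2+Ch_k^3. \tag{3.2}$$

*Proof.* Let $\xi_k=\langle g(y_k,\phi^k),\phi^k-\phi^K\rangle$, so that $\xi_k^2\le G^2r_k$. The projection is 1-Lipschitz and fixes $\phi^K$, hence

$$0\le r_{k+1}\le r_k+G^2h_k^2-2h_k\xi_k. \tag{3.3}$$

The convex function selected in (1.2) lies below $L(y_k,\cdot)$ and agrees with it at $\phi^k$. Its tangent inequality at $\phi^k$ therefore gives $\xi_k\ge L(y_k,\phi^k)-L(y_k,\phi^K)$. Since $y_k$ is independent of the past, (3.1) yields

$$\mathbb{E}_k[\xi_k]\ge\mathcal L(\phi^k)-\mathcal L(\phi^K)\ge\lambda r_k. \tag{3.4}$$

We square (3.3) and take conditional expectations, all variables being bounded:

$$\begin{aligned}\mathbb{E}_k[r_{k+1}^2]&\le(r_k+G^2h_k^2)^2-4\lambda h_kr_k^2+4G^2h_k^2r_k\\&=(1-4\lambda h_k)\,r_k^2+6G^2h_k^2r_k+G^4h_k^4.\end{aligned}$$

It remains to use $h_k\le\eta$ and the arithmetic-geometric mean inequality $6G^2h_k^2r_k\le3\lambda h_kr_k^2+3G^4h_k^3/\lambda$. □

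*Proof of theorem 1.2.* Existence and uniqueness of $\phi^K$ come from lemma 2.1.

**Step 1: Bounding the fourth moment.** Choose $k_0$ such that $\frac2k\le\lambda h_k\le1$ for all $k\ge k_0$. Then choose $M\ge2C/\lambda$ such that $\mathbb{E}[r_k^2]\le Mh_k^2$ for all $k\le k_0$. If this bound holds at some $k\ge k_0$, then (3.2) gives

$$\mathbb{E}[r_{k+1}^2]\le\Big(1-\frac{\lambda h_k}2\Big)Mh_k^2\le\Big(1-\frac1k\Big)Mh_k^2\le Mh_{k+1}^2.$$

By induction, $\mathbb{E}[r_k^2]\le M\eta^2/k$ for all $k$, which is point 2.

**Step 2: Almost sure convergence.** Let $S_k=r_k^2+C\sum_{l\ge k}h_l^3$, where the series converges since $h_l^3=\eta^3l^{-3/2}$. By (3.2), $(S_k)$ is a non-negative supermartingale, so it converges almost surely by theorem 1.3. Step 1 shows that $\mathbb{E}[S_k]\to0$, and the limit is therefore zero by Fatou's lemma. As $r_k^2\le S_k$, point 1 follows.

**Step 3: The averaged iterates.** By (3.3) and the first inequality of (3.4),

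$$2h_l\,\mathbb{E}\big[\mathcal L(\phi^l)-\mathcal L(\phi^K)\big]\le\mathbb{E}[r_l]-\mathbb{E}[r_{l+1}]+G^2h_l^2.$$

The function $\mathcal L$ is convex by (1.2). Summing over $l\le k$ and applying Jensen's inequality gives point 3. □

## 4 The case of the printed recursion

In [8, (3.9)], the factor $\beta$ also multiplies the term $1/n$. With $i_k$ the index selected at step $k$, that recursion reads

$$\phi^{k+1}=\operatorname{proj}_K\left(\phi^k-\frac{\beta}{2\tau\sqrt k}\left(\exp\Big(\frac{2\phi^k_{i_k}-\|x_{i_k}-y_k\|^2}{2\tau}\Big)e_{i_k}-\frac1n\mathbf 1\right)\right). \tag{4.1}$$

It is a translate of (1.3), so no further analysis is needed.

**Corollary 4.1.** *Let $s=\tau\ln(\beta)\mathbf 1$. For any bounded box $K$, the sequence (4.1) converges to $s+\phi^{K-s}$, almost surely and with a fourth moment of the error of order $O(1/k)$. This limit is $\phi^\star+s$ whenever $K$ contains that point.*

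*Proof.* Adding a constant to a potential does not change the minimising indices. The vector being projected in (4.1) is thus $\phi^k-\frac{\beta}{2\sqrt k}\,g(y_k,\phi^k-s)$. Hence $(\phi^k-s)$ satisfies (1.3) with $\eta=\beta/2$ on the box $K-s$, and theorem 1.2 applies. □

On a cube containing both $\phi^\star$ and $\phi^\star+s$, the printed recursion therefore does not converge to the minimiser of (0.1). Theorem 3.3 of [8] must be read either with the corrected gradient, which is theorem 1.2, or up to an additive constant, which is corollary 4.1. The constant is harmless for the JKO step: $\phi^\star$ and $\phi^\star+s$ define the same Laguerre cells and the same probability density proportional to $\exp\left(-\phi^c(y)/\tau-\|y\|^2/2\right)$.

## 5 Conclusion

The convergence of the stochastic JKO step rests on two inequalities. The first, (2.2), comes from moving along a segment in the variables $e^{\phi_i/\tau}$, and contains all that is needed about the minimiser. The second, (3.2), is the square of the usual estimate for a projected gradient step.

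The proofs of theorems 1.1 and 1.2 only use that the functions $f_i$ are non-negative and bounded, with positive means. They therefore apply to any sampling law and any finite non-negative measurable cost. The constants have not been optimised, and the errors made when several JKO steps are chained are a separate question, studied in [4].
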